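\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NB}{\mathcal{N}}
\newcommand{\SF}{\mathcal{S}}
\newcommand{\jsr}{\operatorname{jsr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\mn}[1]{[\![#1]\!]}

\begin{document}

\title[An Exact Compositional Test for Affine Switched Networks]{An Exact Compositional Test for Symbolic Models of Affine Switched Networks under Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

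\begin{abstract}
In this paper, we give a dissipativity-type test under which grid models of discrete-time subsystems, switching independently under a dwell time, compose into a symbolic model of their network. The test has a horizon $k$ and consists of local supply-rate inequalities and one matrix inequality for the network. For $C^1$ dynamics with bounded Jacobians on boxes, it is passed at some horizon exactly when the network is incrementally exponentially stable. For affine subsystems on Euclidean spaces with full-state outputs, it is passed at some horizon exactly when the network has a finite abstraction with an alternating simulation function.

The main result bounds the horizon. For affine networks with bounded subsystem dimension, number of local modes, degree and dwell time, the test overestimates the growth rate by a factor of at most $(C\beta(k)^4)^{1/k}$. Here $\beta(k)$ is the largest size of a ball of radius $k$ in the interconnection graph, and $C$ depends neither on the number $N$ of subsystems nor on the coefficients. Conversely, every graph carries a network for which the factor is at least $\beta(k)^{1/(8k)}$. On graphs of subexponential growth, a semidefinite program of size polynomial in $N$ therefore certifies every such affine network with a prescribed stability margin. The certification problem becomes NP-hard if the growth restriction is dropped or if the dwell time is part of the input.
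\end{abstract}

\maketitle

\section{Introduction}
A symbolic model replaces a control system by a finite transition system, on which controllers for logic specifications can be computed \cite{Tab}. Incrementally stable switched systems have such models \cite{GPT}, but the number of grid points is exponential in the state dimension. For a network, one therefore builds a model of each subsystem and looks for a condition ensuring that the interconnection of these models approximates the network.

For subsystems that switch independently under a dwell time, Swikir and Zamani \cite{SZ} gave such a condition, building on the dissipativity approach of \cite{ZA,SGZ}. Their Theorem 8 states that a weighted sum of local storage functions is an alternating simulation function if the local supply rates satisfy one matrix inequality. Their Theorem 15 concerns the construction of these storage functions from incrementally passive modes and a lower bound on the dwell time. Related results use small-gain conditions \cite{SZb} or treat infinite \cite{SSNZ} and stochastic \cite{LSZ,SBS} networks. All these conditions are only sufficient, so their failure says nothing about the network.

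Two ways of removing the conservatism are known. Finite-step small-gain and dissipativity conditions \cite{GLW,GL}, the former of which were applied to abstractions in \cite{NSWZ}, become necessary for exponentially stable networks when the horizon is long enough. That horizon depends on the transient of the network and can grow with the number $N$ of subsystems, so that the local conditions come to involve the whole network. For affine dynamics, one can instead approximate the constrained joint spectral radius to any accuracy \cite{PEDJ}. This requires listing the modes of the network, and there are at least $2^N$ of them. Polynomial-time methods for independently switching rows are known for nonnegative matrices under arbitrary switching \cite{BNb}.

In this paper, we construct a compositional test that is exact and whose horizon need not grow with $N$. Let $\rho$ be the incremental growth rate of the network under the given dwell time, and let $\nu_k$ be the best rate certified at horizon $k$. We work with $C^1$ dynamics with bounded Jacobians on boxes, and we take the state as the external output. No passivity of the modes and no lower bound on the dwell time is assumed. If $\nu_k<1$, the local grid models of \cite{SZ} compose into a symbolic model of the network (Theorem \ref{thm:suff}). The main result, Theorem \ref{thm:main}, states that affine networks satisfy
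\[
\rho\le\nu_k\le\big(4\sqrt q\,\beta(k)^4\big)^{1/k}\rho .
\]
Here $\beta(k)$ is the largest size of a ball of radius $k$ in the interconnection graph, and $q$ is bounded in terms of the subsystem dimension, the number of local modes, the degree and the dwell time. The coefficients and the transient of the network do not enter. For nonlinear networks a similar bound holds with an extra overshoot constant, which may be measured in any norm.

Consequently, an affine network has a symbolic model with an alternating simulation function if and only if it passes the test at some horizon. When the local parameters and a stability margin are fixed, one horizon serves all affine networks on a class of graphs of subexponential growth, such as rings and grids, and the test then has size polynomial in $N$. We know of no earlier condition for this problem that is both complete and of polynomial size. We also show that subexponential growth is exactly the condition for a uniform horizon (Corollary \ref{cor:class}). Unless P${}={}$NP, no polynomial-time test covers all graphs of bounded degree, or all dwell times at once (Theorem \ref{thm:hard}). Finally, we give networks on a path with $\rho\le1/2$ to which \cite[Theorem 8]{SZ} does not apply and for which separable finite-step Lyapunov functions need horizon at least $N$.

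Several tools are borrowed. Splitting a system into a linear time-invariant part and perturbations with quadratic constraints is standard in robust control \cite{MR}. Encoding a switching constraint in an enlarged state space goes back to \cite{Koz,WRDV}. Applied directly to a network, that encoding has dimension exponential in $N$. The new steps here are an encoding of dimension linear in $N$ on graphs of bounded degree, which repairs inadmissible switching signals locally, and a duality argument that bounds the loss of the test by the size of a ball.

The results concern the scaling in $N$. The constants are large, and we make no claim of numerical efficiency. On dense graphs our test has exponential size, and it does not cover networks whose incremental stability is not exponential. In those cases it does not replace the condition of \cite{SZ}.

\section{Notation and Preliminaries}
\subsection{Notation}
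We write $[a;b]$ for an interval of integers and $[v_1;\ldots;v_N]$ for vertical concatenation. The $(i,j)$ block of a matrix $A$ is $\{A\}_{ij}$. The infinity norm is $\|\cdot\|$, the Euclidean and spectral norms are $|\cdot|$, and $|z|_Z=(z^TZz)^{1/2}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\ge0}$. The spectral radius is $\spr$. The joint spectral radius of a bounded set $\mathcal A$ of square matrices is
\[
\jsr(\mathcal A)=\lim_{t\to\infty}\ \sup_{A_1,\ldots,A_t\in\mathcal A}|A_t\cdots A_1|^{1/t}.
\]
We use three classical facts.
\begin{itemize}
\item[(F1)] If $\varrho>\jsr(\mathcal A)$, there is a vector norm in which every $A\in\mathcal A$ has induced norm at most $\varrho$ \cite{RS}.
\item[(F2)] If $\mathcal V\subset\R^d$ is nonempty and compact, some convex combination $G$ of the matrices $vv^T$, $v\in\mathcal V$, satisfies $vv^T\preceq d\,G$ for all $v\in\mathcal V$. This is John's theorem \cite{John} for $\mathcal V\cup-\mathcal V$ in its linear span.
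\item[(F3)] If $V$ and $V'$ have the same size and $VV^T\preceq V'V'^T$, then $V=V'O$ for a square matrix $O$ with $|O|\le1$ \cite{Dou}.
\end{itemize}

\subsection{Networks of Discrete-Time Switched Systems}
\begin{definition}\label{def:net}
A network $\Sigma=\mathcal I(\Sigma_1,\ldots,\Sigma_N)$ consists of subsystems
\[
\Sigma_i:\quad x_i(t+1)=f_{i,p_i(t)}(x_i(t),w_i(t)),\qquad x_i\in\X_i,\quad p_i\in P_i,
\]
coupled through $[w_1;\ldots;w_N]=M[h_{21}(x_1);\ldots;h_{2N}(x_N)]$. The external output is the state. Each $\X_i\subseteq\R^{n_i}$ is a product of nondegenerate closed intervals, bounded or not. We assume $n_i\le n$ and $2\le\#P_i\le m$; different modes may have the same dynamics. For each $p\in\prod_iP_i$, the resulting map $f_p$ on $\X=\prod_i\X_i$ is assumed to take values in $\X$ and to be $C^1$ with bounded Jacobian.

The network is called \emph{affine} if $\X_i=\R^{n_i}$ for all $i$ and all maps $f_{i,p_i}$ and $h_{2i}$ are affine.
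\end{definition}

The \emph{interconnection graph} joins $i\ne j$ when $\{M\}_{ij}\ne0$ or $\{M\}_{ji}\neq0$. Let $\NB_i(t)$ be the set of vertices at distance at most $t$ from $i$, and put $\beta(t)=\max_i\#\NB_i(t)$. Then
\begin{equation}\label{eq:sub}
\beta(t+t')\le\beta(t)\beta(t').
\end{equation}

As in \cite{GPT,SZ}, the dwell time $k_d\ge1$ is enforced by clocks. Subsystem $i$ has a discrete state $s_i=(p_i,l_i)$ in $S_i=P_i\times[0;k_d-1]$. From $(p_i,l_i)$ it may always move to $(p_i,\min\{l_i+1,k_d-1\})$. If $l_i=k_d-1$, it may also move to $(p_i',0)$ for any $p_i'\ne p_i$. A \emph{local path} of length $t$ is a sequence $\pi_i(0),\ldots,\pi_i(t)$ obeying these rules. A \emph{path} $\pi$ in $S=\prod_iS_i$ is any $N$-tuple of local paths of equal length.

The transition system $T(\Sigma)$ has states $(x,s)\in\X\times S$. The successors of $(x,s)$ are the states $(f_p(x),s')$, where $p$ is the mode vector of $s$ and $(s,s')$ is a path. In \cite{SZ} the external input always equals the current mode, so we omit it.

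\begin{definition}\label{def:rho}
For a path $\pi$ of length $t$ with mode vectors $p(0),\ldots,p(t)$, let $F_\pi=f_{p(t-1)}\circ\cdots\circ f_{p(0)}$. The \emph{incremental growth rate} of $\Sigma$ is
\[
\rho=\lim_{t\to\infty}\ \sup\big\{\|DF_\pi(x)\|^{1/t}:\ x\in\X,\ \pi\text{ of length }t\big\}.
\]
\end{definition}

The limit exists by submultiplicativity. Since $\X$ is convex with dense interior, $\rho<1$ holds exactly when the network is \emph{incrementally exponentially stable}, that is, when
\begin{equation}\label{eq:ies}
\|F_\pi(x)-F_\pi(\hat x)\|_\star\le c\,\lambda^t\|x-\hat x\|_\star
\quad\text{for all $x,\hat x\in\X$, $t\ge0$ and $\pi$ of length $t$}
\end{equation}
holds for some norm $\|\cdot\|_\star$, some $c\ge1$ and some $\lambda\in(0,1)$.

\begin{lemma}\label{lem:connect}
Let $L=3k_d$. Any element of $S_i$ can be joined to any element of $S_i$ by a local path of length exactly $L$.
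\end{lemma}
\begin{proof}
To go from $(p,l)$ to $(p',l')$, first reach $(p,k_d-1)$ in fewer than $k_d$ steps. If $p'=p$, move on to $(p'',k_d-1)$ for some $p''\ne p$, which takes $k_d$ steps. Then reach $(p',l')$ in $l'+1\le k_d$ steps. Waiting at $(p,k_d-1)$ makes the total length $L$.
\end{proof}

We fix one such \emph{connecting path} for every ordered pair of elements of each $S_i$.

\section{Symbolic Models and Alternating Simulation Functions}
We use the notion of simulation function from \cite[Definition 5]{SZ}.

\begin{definition}\label{def:asf}
An \emph{abstraction} is a transition system $\hat T$ with states of the form $(\hat x,s)$, in which every $s\in S$ occurs, and with an output map $\hat{\mathcal H}$ into $\X$. It is a \emph{symbolic model} if it has finitely many states. A function $\tilde\SF\ge0$ is an \emph{alternating simulation function} from $\hat T$ to $T(\Sigma)$ if there are $\tilde\alpha\in\mathcal K_\infty$, $\tilde\sigma\in(0,1)$ and $\tilde\varepsilon\ge0$ with the following properties. For all states $(x,s)$ and $(\hat x,s)$,
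\begin{equation}\label{eq:asf1}
\tilde\alpha(\|x-\hat{\mathcal H}(\hat x,s)\|)\le\tilde\SF((x,s),(\hat x,s)),
\end{equation}
and for every successor $(x',s')$ of $(x,s)$ there is a successor $(\hat x',s')$ of $(\hat x,s)$ with
\begin{equation}\label{eq:asf2}
\tilde\SF((x',s'),(\hat x',s'))\le\tilde\sigma\,\tilde\SF((x,s),(\hat x,s))+\tilde\varepsilon .
\end{equation}
\end{definition}

The local models are those of \cite[Definition 11]{SZ}, with the internal input sets chosen so that the interconnection is well defined.

\begin{definition}\label{def:grid}
Let $\eta>0$ be at most the shortest side of $\X$. The \emph{grid model} of $\Sigma_i$ has states $(\hat x_i,s_i)$ with $\hat x_i\in\X_i\cap\eta\Z^{n_i}$, external output $\hat x_i$ and internal output $h_{2i}(\hat x_i)$. Its internal inputs $\hat w_i$ are the values taken by $w_i$ when all subsystems are at grid points. The successors of $(\hat x_i,s_i)$ under $\hat w_i$ are the states $(\hat x_i',s_i')$ such that $(s_i,s_i')$ is a local path and $\|\hat x_i'-f_{i,p_i}(\hat x_i,\hat w_i)\|\le\eta$. The interconnection of the grid models through $M$ is denoted by $\hat T_\eta$.
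\end{definition}

Thus a step of $\hat T_\eta$ leads from $\hat x$ to any grid point within distance $\eta$ of $f_p(\hat x)$, and such a point always exists. The next result limits what any construction can achieve for affine networks.

\begin{proposition}\label{prop:nec}
If an affine network has a symbolic model with an alternating simulation function, then $\rho<1$.
\end{proposition}
\begin{proof}
For each $s$, choose a state $(\hat x_s,s)$ of the model. Let $\pi$ be a path of length $t$ from $s$. By \eqref{eq:asf1} and \eqref{eq:asf2}, some output $\hat y$ of the model satisfies
\[
\tilde\alpha(\|F_\pi(x)-\hat y\|)\le\tilde\sigma^t\tilde\SF((x,s),(\hat x_s,s))+\tilde\varepsilon/(1-\tilde\sigma).
\]
There are finitely many outputs. Hence there is $r>0$, independent of $x$, such that $\|F_\pi(x)\|\le r$ for all paths of length at least some $t_0(x)$. Apply this to $x=0$ and to $4nNr$ times each coordinate vector. Since $F_\pi$ is affine, every column of $DF_\pi$ has norm at most $1/(2nN)$ for all sufficiently long paths. Then $\|DF_\pi\|\le1/2$, and submultiplicativity gives $\rho<1$.
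\end{proof}

\section{Compositionality Result}
Throughout, the \emph{horizon} $k$ is an integer with $k\ge2L=6k_d$, and
\begin{equation}\label{eq:q}
q=n\,(mk_d)^{\beta(6k_d)} .
\end{equation}
Note that $q$ does not depend on $k$.

\subsection{A Local Decomposition of the Network}
We first describe $k$ steps of the network by data that can be chosen freely, both across subsystems and from one block of $k$ steps to the next.

A \emph{scenario} of subsystem $i$ is a triple $\xi_i=(x_i,x_i',\pi_i)$, where $x_i,x_i'\in\X_i$ and $\pi_i$ is a local path of length $k$. A scenario of the network is any $N$-tuple $\xi=(x,x',\pi)$ of these. Its final state is $\tau(\xi)=\pi(k)$.

The current discrete state $s$ may differ from $\pi(0)$, and we then repair the beginning of $\pi$. Define a path $\pi^{\mathrm h}$ of length $L$ componentwise. If $\pi_i(0)=s_i$, then $\pi_i^{\mathrm h}$ is the restriction of $\pi_i$ to $[0;L]$. Otherwise, it is the connecting path from $s_i$ to $\pi_i(L)$. Let $\pi^{\mathrm t}$ be the restriction of $\pi$ to $[L;k]$. Then $\pi^{\mathrm h}$ followed by $\pi^{\mathrm t}$ is a path from $s$ to $\tau(\xi)$. Put
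\[
\Phi(s,\xi)=DF_{\pi^{\mathrm t}}(x')\,DF_{\pi^{\mathrm h}}(x).
\]
For affine networks, $x$ and $x'$ play no role.

\begin{lemma}\label{lem:local}
The block $\{\Phi(s,\xi)\}_{ij}$ vanishes unless $j\in\NB_i(k)$. It depends on $\xi$ only through the components in $\NB_i(k)$, and on $s$ only through the components in $\NB_j(2L)$.
\end{lemma}
\begin{proof}
Let $\pi$ be any path of length $t$. By induction on $t$, the $i$th block of $F_\pi(x)$ depends only on the pairs $(x_a,\pi_a)$ with $a\in\NB_i(t)$. The same is therefore true of the $i$th block row of $DF_\pi(x)$, and this row vanishes outside $\NB_i(t)$. Hence
\[
\{\Phi(s,\xi)\}_{ij}=\sum_{a\in\NB_i(k-L)\cap\NB_j(L)}\{DF_{\pi^{\mathrm t}}(x')\}_{ia}\,\{DF_{\pi^{\mathrm h}}(x)\}_{aj}.
\]
The sum is empty if $j\notin\NB_i(k)$. The first factor depends only on $\xi$ on $\NB_i(k-L)$. The second depends only on $s$ and $\xi$ on $\NB_a(L)$, and $\NB_a(L)\subseteq\NB_i(k)\cap\NB_j(2L)$.
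\end{proof}

We remove the dependence on $s$ by enlarging the state. Let
\[
\Omega_j=\prod_{a\in\NB_j(2L)}S_a,\qquad \E_j=(\R^{n_j})^{\Omega_j},\qquad \E=\prod_{j=1}^N\E_j .
\]
Then $\dim\E_j\le q$. A vector $z\in\E$ has entries $z_{j,\omega}\in\R^{n_j}$, $\omega\in\Omega_j$. For $s\in S$ and $e=[e_1;\ldots;e_N]$, let $J(s)e\in\E$ have the entry $e_j$ at position $(j,\omega)$ when $\omega$ is the restriction of $s$ to $\NB_j(2L)$, and zero entries elsewhere. The map $J(s)$ is a Euclidean isometry.

By Lemma \ref{lem:local}, the $j$th block column of $\Phi(s,\xi)$ can be written as $\Phi_j(\omega,\xi)$, where $\omega$ is this restriction of $s$. Define
\[
H(\xi)z=\sum_{j=1}^N\sum_{\omega\in\Omega_j}\Phi_j(\omega,\xi)z_{j,\omega},
\qquad A(\xi)=J(\tau(\xi))H(\xi).
\]
By construction, $H(\xi)J(s)=\Phi(s,\xi)$. Let $\mathcal A$ be the bounded set of all matrices $A(\xi)$.

\begin{lemma}\label{lem:lift}
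For every path $\pi$ of length $k$ and every $x\in\X$, there is a scenario $\xi$ with
\begin{equation}\label{eq:inter}
A(\xi)J(\pi(0))=J(\pi(k))DF_\pi(x).
\end{equation}
If the network is affine, then $\jsr(\mathcal A)=\rho^k$. For any network satisfying \eqref{eq:ies}, $\jsr(\mathcal A)\le c^2\lambda^k$.
\end{lemma}
\begin{proof}
Take $\xi=(x,x',\pi)$, where $x'$ is the state reached from $x$ after $L$ steps along $\pi$. For $s=\pi(0)$ no repair takes place, so $\Phi(s,\xi)=DF_\pi(x)$ by the chain rule. This proves \eqref{eq:inter}, and iterating it gives $\rho^k\le\jsr(\mathcal A)$.

For arbitrary scenarios $\xi^0,\ldots,\xi^t$, we have
\[
A(\xi^t)\cdots A(\xi^0)=J(\tau(\xi^t))\,\Big[\Phi(\tau(\xi^{t-1}),\xi^t)\cdots\Phi(\tau(\xi^0),\xi^1)\Big]\,H(\xi^0).
\]
The outer factors are uniformly bounded. The repaired paths in the bracket join into a single path of length $kt$. In the affine case, the bracket is the Jacobian along that path, so $\jsr(\mathcal A)\le\rho^k$. Under \eqref{eq:ies}, each $\Phi$ has induced $\|\cdot\|_\star$-norm at most $c\lambda^{k-L}\cdot c\lambda^{L}$, which gives the last claim.
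\end{proof}

By Lemma \ref{lem:local} and $2L\le k$, the $i$th block row of $A(\xi)$ vanishes outside $\NB_i(k)$ and depends only on $\xi$ on $\NB_i(k)$. Fix any reference scenario $\xi^\circ$ and put
\[
A_0=A(\xi^\circ),\qquad \xi^{[i]}=(\xi_1,\ldots,\xi_i,\xi^\circ_{i+1},\ldots,\xi^\circ_N),\qquad
\Delta_i(\xi)=A(\xi^{[i]})-A(\xi^{[i-1]}).
\]
The two scenarios in $\Delta_i(\xi)$ differ only at $i$. So the nonzero block rows of $\Delta_i(\xi)$ lie in $\NB_i(k)$, its nonzero block columns lie in $\NB_i(2k)$, and it depends only on $\xi$ on $\NB_i(2k)$. Let $C_i$ be the restriction of $\E$ to the blocks in $\NB_i(2k)$, and let $B_i$ be the inclusion into $\E$ of the blocks in $\NB_i(k)$. With $K_i(\xi)=B_i^T\Delta_i(\xi)C_i^T$, we obtain
\begin{equation}\label{eq:dec}
A(\xi)=A_0+\sum_{i=1}^N\Delta_i(\xi),\qquad \Delta_i(\xi)=B_iK_i(\xi)C_i .
\end{equation}
Since $A_0$ moves supports by distance at most $k$, we also have
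\begin{equation}\label{eq:range}
C_iA_0^tB_j=0\quad\text{unless}\quad j\in\NB_i((t+3)k).
\end{equation}

\subsection{Compositional Abstractions of the Network}
Put $B=[B_1\ \cdots\ B_N]$ and $C=[C_1;\ldots;C_N]$.

\begin{definition}\label{def:test}
A rate $\gamma>0$ is \emph{certified at horizon $k$} if there are matrices $Z\succ0$, $Q_i\succeq0$ and $R_i\succeq0$ such that
\begin{gather}
K_i(\xi)^TR_iK_i(\xi)\preceq Q_i\qquad\text{for all $i\in[1;N]$ and all $\xi$},\label{eq:loc}\\
\begin{bmatrix}A_0&B\end{bmatrix}^TZ\begin{bmatrix}A_0&B\end{bmatrix}
+\begin{bmatrix}C^TQC-\gamma^{2k}Z&0\\0&-R\end{bmatrix}\prec0,\label{eq:glob}
\end{gather}
where $Q=\diag(Q_1,\ldots,Q_N)$ and $R=\diag(R_1,\ldots,R_N)$. The infimum of the certified rates is denoted by $\nu_k$. The network \emph{passes the test} at horizon $k$ if $\nu_k<1$.
\end{definition}

Condition \eqref{eq:loc} says that each map $K_i(\xi)$ is dissipative for the supply rate $\diag(Q_i,-R_i)$. It involves only the dynamics in $\NB_i(2k)$. Condition \eqref{eq:glob} takes the place of the matrix inequality of \cite[Theorem 8]{SZ}. The static coupling is replaced by the linear system $(A_0,B,C)$, which has its own storage matrix $Z$.

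\begin{theorem}\label{thm:suff}
Every network as in Definition \ref{def:net} satisfies $\rho\le\nu_k$. If a rate $\gamma<1$ is certified at horizon $k$, then there are constants $\underline c,\overline c>0$ such that the following holds for every $\eta$ as in Definition \ref{def:grid}.
\begin{itemize}
\item[(i)] There is an alternating simulation function from $\hat T_\eta$ to $T(\Sigma)$ with $\tilde\alpha(r)=\underline c\,r$, $\tilde\sigma=\gamma$ and $\tilde\varepsilon=\overline c\,\eta$. It satisfies \eqref{eq:asf2} for every successor $(\hat x',s')$.
\item[(ii)] Every bounded set of states of $\hat T_\eta$ lies in a finite set that is closed under transitions and in which every $s\in S$ occurs. The restriction of $\hat T_\eta$ to this set is a symbolic model with property {\rm(i)}.
\end{itemize}
\end{theorem}
\begin{proof}
Evaluate \eqref{eq:glob} at $[z;u_1;\ldots;u_N]$ with $u_i=K_i(\xi)C_iz$. By \eqref{eq:dec} and \eqref{eq:loc}, we get $|A(\xi)z|_Z\le\gamma^k|z|_Z$. By \eqref{eq:inter}, it follows that $|J(\pi(k))DF_\pi(x)e|_Z\le\gamma^k|J(\pi(0))e|_Z$ for all paths $\pi$ of length $k$. Integration along the segment from $\hat x$ to $x$ gives
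\begin{equation}\label{eq:kstep}
\big|J(\pi(k))\big(F_\pi(x)-F_\pi(\hat x)\big)\big|_Z\le\gamma^k\big|J(\pi(0))(x-\hat x)\big|_Z .
\end{equation}
Iterating this inequality shows that $\rho\le\gamma$ for every certified rate $\gamma$.

Now let $\gamma<1$, and define
\[
d_s(x,\hat x)=\max_{0\le t<k}\ \max_{\pi}\ \gamma^{-t}\big|J(\pi(t))\big(F_\pi(x)-F_\pi(\hat x)\big)\big|_Z ,
\]
where $\pi$ runs over the paths of length $t$ from $s$. Each $d_s$ is a metric on $\X$. If $\ell$ is a common Lipschitz constant of the maps $f_p$ in the infinity norm, then $\underline c\|x-\hat x\|\le d_s(x,\hat x)\le\overline c\|x-\hat x\|$ with
\[
\underline c=\lambda_{\min}(Z)^{1/2},\qquad \overline c=\big(nN\lambda_{\max}(Z)\big)^{1/2}\max\{1,\ell/\gamma\}^{k}.
\]

Let $(s,s')$ be a path and let $p$ be the mode vector of $s$. A term of $d_{s'}(f_p(x),f_p(\hat x))$ with index $t<k-1$ equals $\gamma$ times a term of $d_s(x,\hat x)$ with index $t+1$. By \eqref{eq:kstep}, a term with index $k-1$ is at most $\gamma$ times the term of $d_s(x,\hat x)$ with index $0$. Thus $d_{s'}(f_p(x),f_p(\hat x))\le\gamma\,d_s(x,\hat x)$. If $\|\hat x'-f_p(\hat x)\|\le\eta$, the triangle inequality gives
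\[
d_{s'}(f_p(x),\hat x')\le\gamma\,d_s(x,\hat x)+\overline c\,\eta .
\]
Hence $\tilde\SF((x,s),(\hat x,s))=d_s(x,\hat x)$ satisfies (i).

For (ii), fix $x^\circ\in\X$ and put $a=\overline c\,(\eta+\max_p\|f_p(x^\circ)-x^\circ\|)$. The last inequality with $x=x^\circ$ yields $d_{s'}(x^\circ,\hat x')\le\gamma\,d_s(x^\circ,\hat x)+a$. So the finite set $\{(\hat x,s):d_s(x^\circ,\hat x)\le r\}$ is closed under transitions when $r\ge a/(1-\gamma)$. It has the other required properties when $r$ is large.
\end{proof}

\begin{remark}
The relation $d_s(x,\hat x)\le\overline c\,\eta/(1-\gamma)$ is preserved by all pairs of transitions with the same $s'$. It is therefore an approximate bisimulation, with precision $\overline c\,\eta/(\underline c(1-\gamma))$. The function $d_s$ never has to be evaluated in order to choose a successor. The ratio $\overline c/\underline c$ may depend on $N$, as may the precision in \cite{SZ}.
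\end{remark}

\subsection{Necessity of the Compositional Condition}
We now prove the main result.

\begin{theorem}\label{thm:main}
Consider a network as in Definition \ref{def:net}, a dwell time $k_d\ge1$ and a horizon $k\ge6k_d$, and let $q$ be given by \eqref{eq:q}.
\begin{itemize}
\item[(i)] If the network is affine, then
\[
\rho\le\nu_k\le\big(4\sqrt q\,\beta(k)^4\big)^{1/k}\rho .
\]
\item[(ii)] If the network, affine or not, satisfies \eqref{eq:ies} in some norm, then
\[
\rho\le\nu_k\le\big(4c^2\sqrt q\,\beta(k)^4\big)^{1/k}\lambda .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds are part of Theorem \ref{thm:suff}. Let $\varrho>\jsr(\mathcal A)$, $b=\beta(k)$ and $g=4\sqrt q\,b^4\varrho$. By Lemma \ref{lem:lift}, it suffices to show that $\gamma=g^{1/k}$ is certified. Suppose that it is not.

\emph{Step 1: separation.} Let $\mathcal C$ be the set of left-hand sides of \eqref{eq:glob}, where $Z$, $Q_i$ and $R_i$ range over the positive semidefinite matrices satisfying \eqref{eq:loc}. This is a convex cone. It contains no negative definite matrix, because otherwise adding a small multiple of the identity to $Z$ would certify $\gamma$. Separating $\mathcal C$ from the open cone of negative definite matrices gives $\Gamma\succeq0$, $\Gamma\ne0$, with $\tr(\Gamma X)\ge0$ for all $X\in\mathcal C$. Write
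\[
\Gamma=\begin{bmatrix}V\\Y\end{bmatrix}\begin{bmatrix}V\\Y\end{bmatrix}^T,\qquad Y=[Y_1;\ldots;Y_N],
\]
in accordance with the blocks of \eqref{eq:glob}.

Taking $Q=0$, $R=0$ and arbitrary $Z\succeq0$, we obtain
\[
g^2VV^T\preceq(A_0V+BY)(A_0V+BY)^T.
\]
By (F3), $gV=(A_0V+BY)O$ with $|O|\le1$. Since $g>\spr(A_0)$, iterating this identity gives
\begin{equation}\label{eq:series}
V=\sum_{t\ge0}g^{-t-1}A_0^t\sum_{j=1}^NB_jY_j\,O^{t+1}.
\end{equation}

\emph{Step 2: the local inequalities.} Fix $i$ and $\phi\in\E$. Let $\mathcal V$ be the closure of the set of vectors $K_i(\xi)^TB_i^T\phi$. By \eqref{eq:sub}, it lies in a space of dimension $d\le q\beta(2k)\le qb^2$. Take $G$ from (F2), and choose $R_i=B_i^T\phi\phi^TB_i$ and $Q_i=d\,G$, with $Z$ and all other $Q_j,R_j$ equal to zero. This choice satisfies \eqref{eq:loc}, so
\begin{equation}\label{eq:dual}
|(B_iY_i)^T\phi|^2\le d\,\tr(V^TC_i^TGC_iV)\le qb^2\sup_\xi|(\Delta_i(\xi)V)^T\phi|^2 .
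\end{equation}

\emph{Step 3: the contradiction.} By (F1), there is a norm $\|\cdot\|_\circ$ on $\E$ in which every $A(\xi)$ has induced norm at most $\varrho$. This includes $A_0$. Each $\Delta_i(\xi)$ is a difference of two such matrices, so its induced norm is at most $2\varrho$. For a matrix $X$ with columns in $\E$, put
\[
\mn X=\sup_{|a|\le1}\|Xa\|_\circ=\sup_\phi|X^T\phi|,
\]
where $\phi$ runs over the unit ball of the dual norm. Let $\kappa=\max_j\mn{B_jY_j}$. Taking the supremum over $\phi$ in \eqref{eq:dual} gives
\[
\kappa\le\sqrt q\,b\,\sup_{i,\xi}\mn{\Delta_i(\xi)V}.
\]
Insert \eqref{eq:series} on the right. By \eqref{eq:range} and \eqref{eq:sub}, for given $i$ and $t$ at most $b^{t+3}$ indices $j$ contribute. For each of them,
\[
\mn{\Delta_i(\xi)A_0^tB_jY_jO^{t+1}}\le2\varrho^{t+1}\kappa .
\]
With $\theta=b\varrho/g=1/(4\sqrt q\,b^3)\le1/4$, we conclude that
\[
\kappa\le2\sqrt q\,b^3\sum_{t\ge0}\theta^{t+1}\kappa=\frac{\kappa}{2(1-\theta)}\le\frac23\,\kappa .
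\]
Thus $\kappa=0$. Each $B_j$ is injective, so $Y=0$, and then $V=0$ by \eqref{eq:series}. This contradicts $\Gamma\ne0$.
\end{proof}

The norm $\|\cdot\|_\circ$ may be arbitrarily ill-conditioned. The proof never compares it with the Euclidean norm, which is why the transient of the network does not appear in (i).

\begin{corollary}\label{cor:equiv}
A network as in Definition \ref{def:net} passes the test at some horizon if and only if it is incrementally exponentially stable. An affine network passes the test at some horizon if and only if it has a symbolic model with an alternating simulation function.
\end{corollary}
\begin{proof}
If $\nu_k<1$, Theorem \ref{thm:suff} gives $\rho<1$ and a symbolic model. If \eqref{eq:ies} holds with $\lambda<1$, then Theorem \ref{thm:main}(ii) and $\beta(k)\le N$ give $\nu_k<1$ for large $k$. Proposition \ref{prop:nec} supplies the remaining implication.
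\end{proof}

\begin{remark}
Suppose that the matrix inequality of \cite[Theorem 8]{SZ} holds with weights $\mu_i$. Suppose also that the storage functions $\SF_i$ satisfy their dissipation inequalities between pairs of concrete states, with rates $\sigma_i<1$ and no additive constant, and that $\underline a_i|x_i-\hat x_i|^2\le\SF_i\le\overline a_i|x_i-\hat x_i|^2$ with $\underline a_i>0$. Summing the dissipation inequalities gives \eqref{eq:ies} with
\[
\|e\|_\star^2=\sum_i\mu_i\underline a_i|e_i|^2,\qquad c^2=\max_i\overline a_i/\underline a_i,\qquad\lambda^2=\max_i\sigma_i .
\]
By Theorem \ref{thm:main}(ii), such a network, nonlinear or not, passes our test as soon as $4c^2\sqrt q\,\beta(k)^4\lambda^k<1$.
\end{remark}

\section{Horizon and Complexity of the Test}
\subsection{The Horizon}
The dependence on $\beta(k)$ in Theorem \ref{thm:main} is optimal up to the value of the exponent, on every graph and for every dwell time.

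\begin{theorem}\label{thm:lower}
For every finite graph and every $\lambda>0$, there is an affine network on that graph, with scalar subsystems and at most $2\beta(1)$ modes per subsystem, such that for all $k_d\ge1$ and $k\ge6k_d$,
\[
\rho=\lambda\qquad\text{and}\qquad\nu_k\ge\beta(k)^{1/(8k)}\rho .
\]
\end{theorem}
\begin{proof}
Give subsystem $i$ the modes $(\epsilon,j)\in\{-1,1\}\times\NB_i(1)$, with dynamics $x_i(t+1)=\lambda\epsilon\,x_j(t)$. Call $(1,i)$ its idle mode. Every mode matrix of the network has infinity norm $\lambda$, and the matrix is $\lambda I$ when all subsystems idle. Hence $\rho=\lambda$.

Let $\gamma$ be certified at horizon $k$, and put $g=(\gamma/\lambda)^k$ and $r=k-k_d$. Let $s^*$ be the discrete state in which all subsystems idle and all clocks equal $k_d-1$. For every mode vector $p$, there is a path of length $k$ from $s^*$ to $s^*$ that uses $p$ at times $1,\ldots,r$ and idles at the other times.

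Fix a vertex $i$ and signs $\epsilon_j$, $j\in\NB_i(r)$, with $\epsilon_i=1$. Take a breadth-first tree of $\NB_i(r)$ rooted at $i$. Give each $j\ne i$ in this tree the mode $(\epsilon_j\epsilon_{j'},j')$, where $j'$ is the parent of $j$, and let all other subsystems idle. Along the corresponding path, the coordinate vector $\mathbf e_i$ is mapped to $\lambda^k\sum_{j\in\NB_i(r)}\epsilon_j\mathbf e_j$. Put $a_j=|J(s^*)\mathbf e_j|_Z^2>0$. Squaring \eqref{eq:kstep} and averaging over independent uniform signs, we get
\[
\sum_{j\in\NB_i(r)}a_j\le g^2a_i\qquad\text{for every }i .
\]
If $j\in\NB_i(r)$, the same inequality centered at $j$ gives $a_i\le g^2a_j$. Therefore $\#\NB_i(r)\le g^4$ for every $i$. Since $2r\ge k$, we obtain $\beta(k)\le\beta(r)^2\le g^8$.
\end{proof}

The proof uses only \eqref{eq:kstep}. The bound thus holds for every quadratic $k$-step Lyapunov function, even one that depends arbitrarily on the discrete state of the whole network.

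For a class of finite graphs of bounded degree, let $\bar\beta(t)$ be the largest value of $\beta(t)$ in the class. By \eqref{eq:sub}, $\bar\beta(t)^{1/t}$ converges to $h=\inf_t\bar\beta(t)^{1/t}$. The class has \emph{subexponential growth} if $h=1$.

\begin{corollary}\label{cor:class}
For a class of finite graphs of bounded degree, the following are equivalent.
\begin{itemize}
\item[(a)] The class has subexponential growth.
\item[(b)] For all $n$, $m$, $k_d$ and $\lambda\in(0,1)$, there is one horizon at which the test is passed by every affine network that has these parameters, has its graph in the class, and satisfies $\rho\le\lambda$.
\end{itemize}
At a fixed horizon and for fixed $n$, $m$ and $k_d$, the test for affine networks on the class consists of $O(N)$ linear matrix inequalities of order $O(1)$ and two of order $O(N)$.
\end{corollary}
\begin{proof}
The number $q$ is bounded on the class, so (a) implies (b) by Theorem \ref{thm:main}(i). Suppose that $h>1$, and take $n=1$, $m=2\bar\beta(1)$ and $\lambda=h^{-1/8}$. For each $k$, some graph of the class has $\beta(k)\ge h^k$. Theorem \ref{thm:lower} gives a network on it with $\rho=\lambda<1$ and $\nu_k\ge1$, so (b) fails.

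For an affine network, $K_i(\xi)$ takes at most $(k_dm^{k+1})^{\beta(2k)}$ values, and the matrices $Q_i$ and $R_i$ have order at most $q\beta(2k)$. The inequalities $Z\succ0$ and \eqref{eq:glob} have order at most $Nq(1+\beta(k))$.
\end{proof}

For example, consider the class of all paths, all rings, or all grids of a fixed dimension, with $n$, $k_d$ and $m\ge2\bar\beta(1)$ fixed. By Theorems \ref{thm:main} and \ref{thm:lower}, the least horizon that guarantees $\nu_k\le(1+\epsilon)\rho$ for all affine networks has exact order $\epsilon^{-1}\ln(1/\epsilon)$ as $\epsilon\to0$.

\subsection{Computational Complexity}
A semidefinite program of polynomial size is not automatically solvable in polynomial time in the bit model. We therefore add a variant that needs only linear algebra. It applies the Kronecker lifting of \cite{BN} to \eqref{eq:dec}.

\begin{proposition}\label{prop:poly}
Fix $n$, $m$, $k_d$, a horizon $k$ and a bound on the degree. From an affine network with rational data, one can compute in polynomial time a rational matrix $\mathcal L$ such that
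\[
\rho\le\spr(\mathcal L)^{1/(2k)}\le\big(4q^2\beta(k)^6\big)^{1/k}\rho .
\]
In particular, for fixed $n$, $m$, $k_d$, $\lambda<1$ and a fixed class of subexponential growth, a polynomial-time algorithm accepts all such networks with $\rho\le\lambda$ and rejects all those with $\rho\ge1$.
\end{proposition}
\begin{proof}
Let $b=\beta(k)$ and $\Lambda=2q^2b^6$. For each $i$, the boundedly many matrices $\Delta_i(\xi)$ span a space of dimension at most $q^2b^3$. Choose among them a basis $\Delta_{i,1},\Delta_{i,2},\ldots$ of maximal volume. By Cramer's rule, every $\Delta_i(\xi)$ has coordinates in $[-1,1]$ in this basis. Put
\[
\mathcal L=\Lambda\Big(A_0\otimes A_0+\sum_{i,a}\Delta_{i,a}\otimes\Delta_{i,a}\Big).
\]
Let $\Theta_t$ be the sum of the squared Frobenius norms of all words of length $t$ in the letters $A_0$ and $\Delta_{i,a}$. The matrix $\mathcal L/\Lambda$ represents a linear map that preserves positive semidefiniteness, and $\Theta_t$ is the trace of its $t$th iterate at the identity. Hence $\spr(\mathcal L)=\Lambda\lim_t\Theta_t^{1/t}$.

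At most $N\Lambda^t$ of these words are nonzero. Indeed, there are $2^t$ choices for the positions of the letters $A_0$, at most $(q^2b^3)^t$ choices for the indices $a$, and $N$ choices for the first index $i$. By \eqref{eq:range}, an index $i$ separated from the preceding one by $u$ letters $A_0$ has at most $b^{u+3}\le b^{3(u+1)}$ possible values. This gives a further factor of at most $b^{3t}$.

By Lemma \ref{lem:lift}, $\jsr(\mathcal A)=\rho^k$. A product of $t$ matrices from $\mathcal A$ is a combination of words with coefficients in $[-1,1]$. By the Cauchy--Schwarz inequality, its squared Frobenius norm is at most $N\Lambda^t\Theta_t$. Thus $\rho^{2k}\le\spr(\mathcal L)$. Conversely, let $\varrho>\rho^k$. In the norm given by (F1), each word has norm at most $(2\varrho)^t$, so $\spr(\mathcal L)\le4\Lambda^2\varrho^2$. This proves the estimate.

Finally, $\spr(\mathcal L)<1$ holds exactly when the linear equation $X-\mathcal L^TX\mathcal L=I$ has a unique solution and this solution is positive definite. This can be checked in polynomial time.
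\end{proof}

Neither the growth restriction nor the fixed dwell time can simply be dropped from this result, whatever test is used. We need two published facts.
\begin{itemize}
\item[(F4)] There are constants $0<\mu_0<\mu_1$ such that it is NP-hard to distinguish cubic graphs whose maximum cut contains at most a fraction $\mu_0$ of the edges from those where it contains at least a fraction $\mu_1$ \cite{BK}.
\item[(F5)] Regular expander graphs of a fixed degree and with any given number of vertices can be constructed in polynomial time; see \cite[Section 2]{Din}. Taking a fixed power of the lazy random walk, one obtains for each fixed $\delta>0$ and all $\ell$ a rational $\ell\times\ell$ matrix within spectral norm $\delta$ of $\mathbf 1\mathbf 1^T/\ell$, with boundedly many nonzero entries in each row and column.
\end{itemize}
Part (ii) below follows the idea of the reduction from satisfiability in \cite{TB}.

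\begin{theorem}\label{thm:hard}
Consider affine networks with rational data and two modes per subsystem.
\begin{itemize}
\item[(i)] There are a degree bound and a number $\lambda<1$ such that, for scalar subsystems and every fixed $k_d$, it is NP-hard to distinguish $\rho\le\lambda$ from $\rho>1$.
\item[(ii)] If $k_d$ is part of the input, written in unary, then it is NP-hard to distinguish $\rho=0$ from $\rho\ge2$, even for $n=6$ and subgraphs of square grids.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix rational numbers $\delta\in(0,1/48]$ and $\theta>0$ with
\[
\theta(\mu_0+6\delta)<1<\theta(\mu_1-6\delta).
\]
Take a cubic graph with $v$ vertices, $\ell=3v/2$ edges and maximum cut fraction $\mu$; then $\mu\ge1/2$. Let $E\in\R^{\ell\times v}$ be one half of its oriented incidence matrix, so that $|E|\le2$. Let $X$ consist of the first $v$ rows of the matrix in (F5). Consider the network
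\[
x(t+1)=D_1(t)Xy(t),\qquad y(t+1)=\theta D_2(t)Ex(t),
\]
where $D_1$ and $D_2$ are diagonal matrices whose entries $\pm1$ are the modes. Its degree is bounded.

Write $\bar y$ for the mean of the entries of $y$, and put $\langle y\rangle=|y|/\sqrt\ell$, so that $|\bar y|\le\langle y\rangle$. Two steps map $y$ to $\theta y'$, where
\[
y'=\bar y\,u+r,\qquad u=D_2ED_1\mathbf 1,\qquad\langle r\rangle\le2\delta\langle y\rangle .
\]
The vector $u$ has entries $\pm1$ on the cut defined by $D_1$ and vanishes elsewhere. If $|\bar y|\le1$ and $\langle y\rangle\le3$, then
\[
|\overline{y'}-\bar y\bar u|\le6\delta,\qquad \langle y'\rangle/3\le(1+6\delta)/3\le3/8\le\mu-6\delta .
\]
Since $|\bar u|\le\mu$, the norm $\max\{|\bar y|,\langle y\rangle/3\}$ is multiplied by at most $\theta(\mu+6\delta)$ in two steps, under any switching.

Conversely, choose constant modes with $\bar u=\mu$. The same estimates show that the cone $\{y:\langle y\rangle\le3\bar y\}$ is preserved, and that on this cone $\bar y$ is multiplied by at least $\theta(\mu-6\delta)$ in two steps. The cone contains $\mathbf 1$. As $x(t+1)$ is a bounded linear function of $y(t)$, we conclude that $|\rho^2/\theta-\mu|\le6\delta$ for every dwell time. The claim follows from (F4), with $\lambda^2=\theta(\mu_0+6\delta)$.

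(ii) Satisfiability is NP-complete for formulas in conjunctive normal form with at most three literals per clause and at most three occurrences per variable \cite{Tov}. Given such a formula, order its clauses cyclically. Introduce one state coordinate for each clause and one for each occurrence of a variable. Draw an arc from each clause to each of its occurrences, and from each of these occurrences to the next clause.

Each clause forms one subsystem. The occurrences of a variable together form one subsystem, whose mode is the truth value of the variable. Place these subsystems at the diagonal points of a square grid. Route each arc from $(a,a)$ to $(a',a')$ along row $a$ and then along column $a'$, and subdivide it by one new state coordinate at each intermediate grid point. Each diagonal point has at most three incoming and three outgoing arcs, so every grid point holds at most six coordinates. Each grid point in use is a subsystem, and all subsystems other than the variables have two identical modes.

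Update each coordinate to twice the sum of its predecessors, except that an occurrence is set to zero when its literal is false. The matrix of a mode vector is then twice the adjacency matrix of a directed graph. This graph has a cycle exactly when the truth assignment satisfies every clause. If the formula is satisfiable, constant modes give $\rho\ge2$.

Otherwise every mode matrix is nilpotent, and its $6N$th power vanishes. Take $k_d=6N(N+1)$. In any $k_d$ consecutive steps each subsystem switches at most once, so the mode vector is constant during some $6N$ consecutive steps. Every admissible product of length $k_d$ therefore vanishes, and $\rho=0$.
\end{proof}

\section{Case Study}
We compare the test with separable conditions on a path of $N=d+1\ge2$ scalar subsystems, indexed by $i\in[0;d]$. Let $P_i=\{1,2\}$, let $k_d$ be arbitrary, and consider
\[
x_i^+=\frac3d\Big((i+1)x_{i+1}+(d-2i)x_i-(d-i+1)x_{i-1}\Big)+(-1)^{p_i}(\delta x_i+1),
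\]
where $x_i^+$ is the next state, $x_{-1}=x_{d+1}=0$ and $0<\delta\le1$. All coefficients are at most $4$ in absolute value, and there are $2^N$ distinct mode matrices.

Let $G$ be the linear part for $\delta=0$. If we identify $x$ with the polynomial $\sum_ix_i\zeta^i$, then
\[
G=\frac3d\Big((1-\zeta)^2\frac{\partial}{\partial\zeta}+d\,(1-\zeta)\Big),
\qquad G(1-\zeta)^a=\frac3d\,(d-a)(1-\zeta)^{a+1}.
\]
Thus $G$ is nilpotent, and by (F1) it has norm at most $1/4$ in some norm. Choose $\delta$, depending on $N$, so small that all mode matrices have norm at most $1/2$ in that norm. Then $\rho\le1/2$. Since $\beta(k)\le2k+1$, Theorem \ref{thm:main} shows that the network passes the test at any horizon with $4\sqrt q\,(2k+1)^4<2^k$. Such a horizon can be chosen independently of $N$.

Now keep all modes equal to $2$ and all clocks at $k_d-1$. The linear part is $G+\delta I$. All powers of $G$ have a nonnegative $(0,0)$ entry, so for $1\le k\le d$,
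\[
a_k:=\{(G+\delta I)^k\}_{00}\ge\{G^k\}_{00}=\Big(\frac3d\Big)^k\frac{d!}{(d-k)!}\ge\Big(\frac{3\,(d!)^{1/d}}d\Big)^k\ge\Big(\frac3{\mathrm e}\Big)^k>1 .
\]

First, \cite[Theorem 8]{SZ} does not apply, whatever finite local models, storage functions and dwell time are chosen. That theorem would make $\sum_i\mu_i\SF_i$ an alternating simulation function, where $\mu_i>0$, $\SF_i\ge0$, and $\SF_0$ dominates a $\mathcal K_\infty$ function of the output error of subsystem $0$. Apply \eqref{eq:asf2} with $x_i=0$ and with fixed abstract states for all $i\ge1$. For every pair $(x_0,\hat x_0)$, we get an abstract state $\hat x_0'$ such that
\[
\SF_0\big((3+\delta)x_0+1,\hat x_0'\big)\le\tilde\sigma\,\SF_0(x_0,\hat x_0)+\mathrm{const}.
\]
If we iterate this from $x_0=0$, then $\SF_0$ stays bounded while $x_0\to\infty$. This is impossible, since the abstract outputs are bounded.

Second, a separable finite-step Lyapunov function needs a horizon of at least $N$. Let $V$ be a radially unbounded function of the error that does not increase when coordinates are set to zero. Sums and maxima of nonnegative local functions vanishing at zero have the latter property. Suppose that $V((G+\delta I)^ke)\le V(e)$ for all $e$, with $1\le k\le d$. Then $V(a_kr\mathbf e_0)\le V(r\mathbf e_0)$ for all $r\in\R$. Since $a_k>1$, this contradicts radial unboundedness.

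\section{Conclusion}
We gave a compositional test for networks of switched systems under dwell time. For affine networks with full-state outputs, passing it at some horizon is necessary and sufficient for the existence of a symbolic model with an alternating simulation function. With the local parameters and the stability margin fixed, the horizon is independent of the number of subsystems on graphs of subexponential growth, and no other class of graphs of bounded degree has this property for all parameters and margins. We do not know the best exponent of $\beta(k)$ between Theorems \ref{thm:main} and \ref{thm:lower}. We also leave open whether a nonquadratic test of polynomial size can cover particular classes of exponential growth, such as trees.

\end{document}
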